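\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tF}{\tilde F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wi}{w_{\mathrm{init}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Personalized Federated Learning without an Error Floor:\\ Exact Consensus from Finitely Many One-Bit Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pFed1BS algorithm of Cheng et al.\ trains personalized models while exchanging only one-bit sketches and a binary consensus vector. Its convergence theorem has an error floor and does not show that the consensus is optimal for the potential function. We remove both limitations, keeping the objective, the local step and the message size. The key change is that the server also flips consensus bits that are correct but have a small margin. For smooth nonconvex losses, the new algorithm converges at the rate of stochastic gradient descent and, at high accuracy, returns the exactly optimal consensus with probability one. Under the assumptions of Cheng et al., its expected total communication is bounded independently of the target accuracy. A lower bound against arbitrary protocols shows that its number of rounds is optimal up to logarithmic factors in high dimension. We also improve the bound for the unmodified pFed1BS and prove that the improved floor is tight up to a constant.
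\end{abstract}

\section{Introduction}
Personalized federated learning gives each client its own model and couples the models through a shared variable. When bandwidth is scarce, this variable should be cheap both to estimate and to broadcast. Cheng et al.~\cite{cheng} take it to be a sign vector $v\in\{\pm1\}^m$. In their algorithm, pFed1BS, each of $K$ clients trains a model $w_k\in\mathbb R^n$, and a regularizer of strength $\lambda$ aligns the sketch $\Phi w_k$ with $v$. In each round, $S$ random clients upload $\sign(\Phi w_k)$, and a weighted majority vote gives the next $v$.

Their main theorem bounds the average squared client gradient by the usual terms for stochastic gradient descent (SGD), plus a floor due to quantization and sampling. With step size $\eta$ and $R$ local steps, this floor diverges as $\eta R\to0$. The theorem also measures stationarity only in the models. A server that never changed $v$ would have no floor in that measure, so a satisfactory guarantee must control $v$ as well. We therefore ask: \emph{how much one-bit communication is needed to make the models stationary and the consensus optimal at the same time?}

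We show that a finite amount suffices, however high the accuracy. Table~\ref{tab} compares the guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Algorithm and analysis & Order of the floor & Bounded gradients & Optimal $v$\\
\midrule
pFed1BS \cite{cheng} & $\lambda(\sqrt n\,W+m+E_S)/(\eta R)$ & assumed & no\\
pFed1BS, Theorem~\ref{thm:floor} & $\lambda^2n$ & not assumed & no\\
pFed1BS, Theorem~\ref{thm:floor} & $\min\{\lambda^2n,\ \lambda\sqrt n\,W_0/(\eta R)\}$ & assumed & no\\
pFed1BM, Theorem~\ref{thm:main} & $0$ & not assumed & yes\\
\bottomrule
\end{tabular}
\caption{Guarantees for the same objective. The quantities $W_0\le W$ bound the model norms, and $E_S$ is a sampling term.}
\label{tab}
\end{table}

\subsection{Main Contributions}
Let $L_F$ be the smoothness of the client objectives and $\Delta$ the initial gap of the potential.
\begin{itemize}
\item We give an algorithm, pFed1BM (one-bit sketching with a margin), that has no floor for any $\lambda>0$ and any $S\ge1$. It reaches an $\varepsilon$-stationary point with optimal consensus in
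\[
\tilde O\Big(\frac KS\Big(1+\frac{L_F\Delta}{\max\{\varepsilon^2,\ \lambda^2n/m\}}\Big)\Big)
\]
expected rounds. With bounded gradients, the hidden logarithm is also independent of $\varepsilon$ (Theorem~\ref{thm:main}).
\item We prove a lower bound that matches this up to logarithms in high dimension. It allows arbitrary $m$-bit uploads, unlimited local computation and an unlimited downlink (Theorem~\ref{thm:lower}).
\item For pFed1BS itself we prove a strictly smaller bound than that of \cite{cheng}, with no sampling term. Three clients with exact gradients and full participation attain the new floor up to a constant (Theorem~\ref{thm:floor}). Removing it thus requires a change of algorithm.
\end{itemize}

\subsection{Related Works}
\paragraph{Communication-Efficient Personalized Learning.}
The objective studied here is due to Cheng et al.~\cite{cheng}, and we know of no stronger guarantee for it than theirs. Majority vote on gradient signs was analyzed in \cite{bernstein}, and failures of sign compression were exhibited in \cite{karimireddy}. Recent work treats sign-based variance reduction \cite{jiang}, bidirectional compression with local training \cite{condat}, compressed graph-based personalization \cite{tharakan}, and exact convergence in federated games by sending increments \cite{balani}. These methods share continuous variables, and their communication bounds grow with the accuracy. We borrow randomly timed communication from \cite{hanzely} and adaptive one-bit thresholds from \cite{baraniuk}. The first bound in Theorem~\ref{thm:floor} uses the standard analysis of biased SGD \cite{ajalloeian}.

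\paragraph{Difference-of-Convex Optimization.}
Minimizing the potential over $v$ leaves a smooth function minus an $\ell_1$ norm. The classical algorithm for polyhedral difference-of-convex programs stops after finitely many exact subproblem solves \cite{pham}, but the bound obtained by counting pieces is $2^m$ here. For stochastic methods, see \cite{chayti}. The closest ideas to our server rule are bit flipping for $\ell_1$ principal components \cite{markopoulos} and Yuan's coordinate descent \cite{yuan}. Both use the fact that crossing a nearby concave kink can help even when the current sign is locally correct. Both are centralized and use exact information. We use this effect to tolerate a fixed quantization error and to bound the number of sign changes under stochastic gradients.

\paragraph{Lower Bounds for Local Search.}
Babichenko, Dobzinski and Nisan \cite{bdn} prove communication lower bounds for local search on a sum of two functions by embedding graphs in the hypercube. Query lower bounds in rounds appear in \cite{branzei}. Our setting needs convex functions and a bound that is nearly linear in their range. The construction uses tree codes \cite{schulman}, round elimination \cite{mnsw,sen}, and convex interpolation with conjugation as in \cite{taylor}.

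\section{The Proposed Method}
We first recall the objective and define the stationarity measure. We then give the algorithm and its implementation with one-bit messages.

\subsection{Optimization Framework}
Client $k$ has a loss $f_k:\mathbb R^n\to\mathbb R$ and a weight $p_k>0$, with $\sum_kp_k=1$. Let $n'=2^{\lceil\log_2n\rceil}$. Throughout, $\Phi\in\mathbb R^{m\times n}$ is an arbitrary fixed realization of the subsampled randomized Hadamard transform of \cite{cheng}. Thus $\sqrt m\,\Phi$ consists of $m$ distinct rows and the first $n$ columns of an $n'\times n'$ Hadamard matrix, up to column signs. For $\lambda,\gamma>0$ and $\mu\ge0$, the client objectives and the potential are
\[
\tF_k(x;v)=f_k(x)+\lambda\big(h_\gamma(\Phi x)-\langle v,\Phi x\rangle\big)+\frac\mu2\|x\|^2,
\qquad
\Psi(w;v)=\sum_kp_k\tF_k(w_k;v).
\]
Here $h_\gamma(y)=\gamma^{-1}\sum_j\log\cosh(\gamma y_j)$ and $w=(w_1,\dots,w_K)$. We write $\bar w=\sum_kp_kw_k$ and set $\sign(0)=1$.

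All clients start at a common model $\wi$. With a stochastic gradient $\hat\nabla f_k$, a \emph{local step} is
\begin{equation}\label{eq:step}
x^+=x-\eta\big(\hat\nabla f_k(x)+\lambda\Phi^\top(\tanh(\gamma\Phi x)-v)+\mu x\big).
\end{equation}
As in Algorithm~1 of \cite{cheng}, all clients compute and hear broadcasts. In a communication \emph{round}, a fresh uniformly random set of $S$ clients uploads $m$ bits each. In round $t$ of pFed1BS, the clients take $R$ local steps using $v^t$, with $v^0=0$. The server then sets $v^{t+1}=\sign\big(\sum_{k\in\mathcal S^t}p_k\sign(\Phi w_k^{t+1})\big)$, where $\mathcal S^t$ is the sampled set.

Call $v\in\{\pm1\}^m$ \emph{optimal for $w$} if it minimizes $\Psi(w;\cdot)$. Equivalently, $v_j(\Phi\bar w)_j\ge0$ for all $j$. Define
\[
\G(w,v)=\sum_kp_k\|\nabla\tF_k(w_k;v)\|^2,\qquad
\G^\star(w)=\max\{\G(w,v):v\text{ optimal for }w\}.
\]
The measure used in \cite{cheng} is $\G$. If $\Phi\bar w$ has no zero entry, then $\G^\star(w)$ is the squared gradient norm of $\min_v\Psi(\cdot;v)$ in the $p$-weighted inner product.

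Two scales occur repeatedly:
\[
a=\lambda\sqrt{n/m},\qquad b=\lambda\sqrt{n'}.
\]
They measure the effect on the gradient of one consensus bit and of the whole vector. Indeed, the entries of $\Phi$ are $\pm m^{-1/2}$ and $\|\Phi\|^2\le n'/m$, so
\begin{equation}\label{eq:phi}
\|\lambda\Phi^\top e_j\|=a,\qquad \|\lambda\Phi\|^2\le2a^2,\qquad \|\lambda\Phi^\top y\|\le b\|y\|_\infty .
\end{equation}
If $f_k$ is $L$-smooth, then $\tF_k(\cdot;v)$ is $L_F$-smooth with $L_F=L+\lambda\gamma n'/m+\mu$ \cite[Lemma~4]{cheng}. If $n$ is a power of two, then $U=\sqrt{m/n}\,\Phi$ has orthonormal rows, $\lambda\Phi=aU$, and $b^2=ma^2$.

\subsection{Algorithm}
The server works at the fixed resolution $\theta=a^2/(12\lambda L_F)$. With floors taken entrywise, define
\begin{equation}\label{eq:J}
z_k=\Big\lfloor\frac{Kp_k}\theta\Phi w_k\Big\rfloor,\qquad
\hat y=\frac\theta K\sum_kz_k,\qquad
J(w,v)=\{j:v_j\hat y_j\le2\theta\}.
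\end{equation}
Then $\|\hat y-\Phi\bar w\|_\infty\le\theta$. The set $J$ contains every wrong consensus bit, and it may also contain correct bits of small margin. A \emph{poll} is a sequence of rounds in which the server learns all $z_k$.

\begin{algorithm}[h]
\caption{pFed1BM: One-Bit Sketching with a Margin}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\eta$, polling probability $q$, stopping probability $\pi$, integer $s\ge1$
\STATE Set $w_k^0=\wi$ for all $k$, and $v^0=\sign(\Phi\wi)$.
\FOR{$i=0,1,2,\dots$}
\STATE Toss a shared coin that shows heads with probability $q$.
\IF{tails}
\STATE Every client takes one local step \eqref{eq:step}, and $v^{i+1}=v^i$.
\ELSE
\STATE The server polls and computes $J=J(w^i,v^i)$.
\STATE If $|J|<s$, then with probability $\pi$ stop and \textbf{return} $(w^i,v^i)$.
\STATE Flip each $v^i_j$, $j\in J$, independently with probability $1/2$. Broadcast the result $v^{i+1}$.
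\STATE Every client sets $w_k^{i+1}=w_k^i+(\lambda/L_F)\Phi^\top(v^{i+1}-v^i)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Flipping one bit changes every client gradient by a vector of norm $2a$. Near a stationary point, line~11 turns this into a decrease of order $a^2/L_F$. Flipping a correct bit in $J$ costs only $O(\lambda\theta)$, and $\theta$ is chosen so that the decrease is larger. The server therefore never has to resolve a near tie.

\subsection{Polling via One-Bit Sketches}
The models stay fixed during a poll. The server knows the previous value of $z_k$, initially from $\wi$. For each entry, it finds the new value by doubling away from the old one and then bisecting \cite{bentley}. An entry that has changed by $\delta$ takes $O(\log(2+|\delta|))$ comparisons.

A sampled client answers the next comparison for all $m$ entries at once. Its message is $\sign(\Phi w_k-c)$, where both sides compute the thresholds $c$ from that client's earlier messages. The server stores an integer vector and the search state for each client. Its only broadcast in a poll is the new consensus, or the signal to stop.

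\section{Theoretical Analysis}
This section states the assumptions, the supporting lemmas and the theorems. The proofs are in the Appendix.

\subsection{Assumptions and Preliminaries}
We use the assumptions of \cite{cheng}. The fourth is needed only where we say so.

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_k$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Lower Bound]\label{a2}
$\Psi(w;v)\ge F^*$ for all $w$ and all $v\in\{\pm1\}^m$.
\end{assumption}
\begin{assumption}[Variance]\label{a3}
Given the past, $\hat\nabla f_k(x)$ has mean $\nabla f_k(x)$, and $\E\|\hat\nabla f_k(x)-\nabla f_k(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Gradients]\label{a4}
$\mu>0$, and $\E\|\hat\nabla f_k(x)\|^2\le G^2$ for all $x$ and $k$.
\end{assumption}

Let $\Psi^0=\Psi(w^0;0)$, and let $\Delta>0$ be an upper bound on $\min_v\Psi(w^0;v)-F^*$. Since $\Psi$ is affine in $v$, the gap $\Psi^0-F^*$ used in \cite{cheng} is such a bound. Under Assumption~\ref{a4}, put $W_0=\max\{\|\wi\|,(G+2b)/\mu\}$. The following lemmas assume Assumptions~\ref{a1}--\ref{a3}.

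\begin{lemma}[Client-Side Descent]\label{lem:local}
For $\eta\le1/L_F$ and $\|v\|_\infty\le1$, a local step satisfies
\[
\E\tF_k(x^+;v)\le\tF_k(x;v)-\eta\Big(1-\frac{\eta L_F}2\Big)\|\nabla\tF_k(x;v)\|^2+\frac{\eta^2L_F\sigma^2}2.
\]
Under Assumption~\ref{a4}, also $\E\|x^+\|\le(1-\eta\mu)\|x\|+\eta\mu W_0$.
\end{lemma}

\begin{lemma}[Length of a Poll]\label{lem:poll}
Let $D=\sum_kp_k\|w_k-w_k^{\rm old}\|$, where $w^{\rm old}$ is the state at the previous poll, or $w^0$ if there was none. The poll takes $O\big(\frac KS\log(2K+KL_FD/a)\big)$ rounds in expectation.
\end{lemma}

\begin{lemma}[Consensus Certificate]\label{lem:cert}
Let $J=J(w,v)$. Then $v_j(\Phi\bar w)_j>\theta$ for all $j\notin J$, and $\G^\star(w)\le2\G(w,v)+16a^2|J|$.
\end{lemma}

\begin{lemma}[Server-Side Descent]\label{lem:server}
If lines 10--11 of Algorithm~\ref{alg} map $(w,v)$ to $(w',v')$, then
\[
\E\Psi(w';v')\le\Psi(w;v)-\frac{a^2}{4L_F}|J(w,v)|+\frac{\G(w,v)}{2L_F}.
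\]
\end{lemma}

\subsection{Main Convergence Result}
Let $\bar\G_T$ be the average of $\E\G$ over the $RT$ local steps of pFed1BS. Put $c_1=\eta R(1-\eta L_F/2)$ and
\[
A_T=\frac{\Psi^0-F^*}{c_1T}+\frac{\eta^2RL_F\sigma^2}{2c_1}.
\]
In this notation, Theorem~1 of \cite{cheng} states that, under Assumptions~\ref{a1}--\ref{a4},
\begin{equation}\label{eq:old}
\bar\G_T\le A_T+\frac{2bW+2\lambda m+\lambda E_S}{c_1},
\end{equation}
where $W$ is their bound on the model norms and $E_S\ge0$ is their sampling term. Our main theorem removes the last fraction. For the iterates of Algorithm~\ref{alg}, write $\G_i=\G(w^i,v^i)$ and $J_i=J(w^i,v^i)$, whether or not iteration $i$ is a poll.

\begin{theorem}[Convergence without a Floor]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $1\le S\le K$.

\emph{(a)} If $\eta\le1/L_F$, $q\le\eta L_F/4$ and $\pi=0$, then for every $I\ge1$,
\begin{equation}\label{eq:avg}
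\frac1I\sum_{i<I}\E\Big[\G_i+\frac{qa^2}{\eta L_F}|J_i|\Big]\le\frac{4\Delta}{\eta I}+2\eta L_F\sigma^2 .
\end{equation}
For $q=\eta L_F/4$, the average of $\E\G^\star(w^i)$ is at most $64$ times the right-hand side.

\emph{(b)} Let $0<\varepsilon\le\sqrt{L_F\Delta}$, and choose
\begin{gather*}
s=\Big\lceil\frac{\varepsilon^2}{32a^2}\Big\rceil,\qquad
\kappa=\min\Big\{\Delta,\frac{sa^2}{4L_F}\Big\},\qquad
\pi=\frac\kappa\Delta,\\
\eta=\frac1{L_F}\min\Big\{1,\frac{\varepsilon^2}{512\sigma^2}\Big\},\qquad
q=\frac{\eta\varepsilon^2}{512\kappa}.
\end{gather*}
Then Algorithm~\ref{alg} stops almost surely, and its output $(w,v)$ satisfies $\E\G^\star(w)\le\varepsilon^2$. If $\varepsilon\le a$, then almost surely $v_j(\Phi\bar w)_j>\theta$ for every $j$, so $v$ is the unique optimal consensus for $w$. In expectation, the algorithm uses
\[
O\Big(\frac{L_F\Delta}{\varepsilon^2}+\frac{L_F\Delta\sigma^2}{\varepsilon^4}\Big)\text{ local steps per client}
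\quad\text{and}\quad
O\Big(\frac KSN\ell\Big)\text{ rounds},
\]
where
\[
N=1+\frac{L_F\Delta}{\max\{a^2,\varepsilon^2\}},\qquad
\ell=\log\Big(2K+\frac{L_F\Delta}{a^2}+\frac{L_F\Delta}{\varepsilon^2}+\frac\sigma\varepsilon\Big).
\]

\emph{(c)} If Assumption~\ref{a4} also holds, then (b) holds with $\ell=\log(2K+L_F\Delta/a^2+L_FW_0/a)$. In particular, the expected total number of transmitted bits is bounded independently of $\varepsilon$.
\end{theorem}

All implied constants in this paper are absolute.

\begin{remark}
For $I=RT$ and $\Delta=\Psi^0-F^*$, the right-hand side of \eqref{eq:avg} is at most $4A_T$. The number of local steps in (b) has the same order as for SGD on one $L_F$-smooth function \cite{ghadimi}. Only the communication stays bounded as $\varepsilon\to0$. The silent periods of local training between polls grow longer.
\end{remark}

\subsection{Optimality of the Number of Rounds}
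In a \emph{protocol}, all parties share randomness and know $\Phi$, $\wi$ and the parameters. Client $k$ knows $f_k$ completely and has unlimited computing power. In each round, a fresh uniformly random set of $S$ clients sends $m$ bits each. The server then broadcasts a message of any length and decides whether to continue. At the end, each client outputs its model.

\begin{theorem}[Lower Bound for All Protocols]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n$ be a power of two, $K\ge2$ and $L\ge L_F/2$. Let $p$ be the second largest client weight, let $\varepsilon>0$, and suppose that
\[
N_*=\frac{\min\{L_F\Delta,\ \lambda^2n\}}{\max\{a^2,\ \varepsilon^2/p\}}\ge C.
\]
Consider a protocol that achieves $\E\G^\star(w)\le\varepsilon^2$ on every instance satisfying Assumptions~\ref{a1}--\ref{a2} with initial gap at most $\Delta$. On some such instance, its expected number of rounds is at least $c\,\frac KS\,\frac{N_*}{\log m}$.
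\end{theorem}

\begin{remark}
Suppose also that $m\ge L_F\Delta/a^2$, so that the minimum equals $L_F\Delta$. Theorems~\ref{thm:main} and~\ref{thm:lower} then match up to logarithms for all weights when $\varepsilon^2\le pa^2$. They match for every $\varepsilon$ covered by both theorems when two clients have constant weight.
\end{remark}

\subsection{The Sharp Floor of Majority Vote}
\begin{theorem}[Floor of pFed1BS]\label{thm:floor}
Let $\eta\le1/L_F$ and $R\ge1$.

\emph{(a)} Under Assumptions~\ref{a1}--\ref{a3}, pFed1BS satisfies $\bar\G_T\le2A_T+4b^2$ for every $S$. Under Assumption~\ref{a4}, it also satisfies $\bar\G_T\le A_T+2bW_0/c_1$.

\emph{(b)} There are absolute constants $c,C>0$ with the following property. Let $n$ be a power of two, $m$ even, $L\ge\mu>0$ and $G\ge Cb$. Take $K=S=3$, equal weights and $\wi=0$. There are losses, independent of $\eta$ and $R$, that satisfy Assumptions~\ref{a1}--\ref{a4} with $\sigma=0$ and give
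\[
\bar\G_T\ge c\min\Big\{b^2,\frac{bG}{\mu\eta R}\Big\}\qquad\text{for all }T\ge2.
\]
\end{theorem}

In the setting of (b), we have $A_T\to0$ and $W_0=O(G/\mu)$, so the two parts match up to a constant.

\begin{remark}
Lemma~5 of \cite{cheng} defines $W^2=\|\wi\|^2+C'/((1-\alpha)(1-\alpha^R))$, with $0<1-\alpha\le\eta\mu/2$ and $C'\ge\eta(2G^2+4b^2)/\mu$. Hence $W^2\ge\|\wi\|^2+(4G^2+8b^2)/\mu^2\ge W_0^2$, and (a) is strictly stronger than \eqref{eq:old}. The floor is bounded as soon as $\lambda=O(n^{-1/2})$, whereas \cite{cheng} asks for $\lambda=O(1/n)$.
\end{remark}

\begin{remark}
A large $R$ does not make the majority vote optimal. Let $n$ be a power of two and $\mu>0$, and take $K=S=3$, equal weights, exact gradients and $\wi=0$. Put $f_k(x)=-a\beta_k\langle\one,Ux\rangle$ with $(\beta_k)=(3,3,-13)$. Each entry of $Uw_k$ evolves by $y\mapsto(1-\eta\mu)y+\eta a(\beta_k+e)$ with $|e|\le2$. From the first step on, it is positive for clients 1 and 2 and negative on average. Every vote is thus $\one$, while the only optimal consensus is $-\one$. Strong convexity gives $\G\to0$, and therefore $\G^\star\to4b^2$, for every $R$ and every $\eta\le1/L_F$.
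\end{remark}

\section{Conclusion}
The floor of pFed1BS comes from its majority vote and is not forced by one-bit communication. Flipping bits of small margin lets the server work at a fixed resolution and still find the exact consensus, in a nearly optimal number of rounds.

Our results are theoretical, and the parameter choices use $L$, $\Delta$ and $\sigma$. Both lower bounds choose the losses after $\Phi$ is fixed. The instances of Theorem~\ref{thm:lower} need not satisfy Assumption~\ref{a4}. We have not determined the optimal number of rounds when $m\ll L_F\Delta/a^2$, when $L\ll L_F$, or for many equally weighted clients at low accuracy.

\appendix
\section*{Appendix}
Appendix~\ref{app:lem} proves the supporting lemmas. Appendices~\ref{app:main}, \ref{app:lower} and~\ref{app:floor} prove Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:floor}. By Assumptions~\ref{a1} and~\ref{a3}, the iterates of both algorithms have finite second moments at every finite time.

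\section{Supporting Lemmas and Proofs}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $g=\nabla\tF_k(x;v)$. The direction in \eqref{eq:step} has mean $g$ and second moment at most $\|g\|^2+\sigma^2$. The first claim follows from $L_F$-smoothness. For the second, $\eta\mu\le1$ and \eqref{eq:phi} give $\E\|x^+\|\le(1-\eta\mu)\|x\|+\eta(G+2b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poll}]
Each row of $\Phi$ has norm $\sqrt{n/m}$. So each entry of $z_k$ has changed by at most $1+K\sqrt{n/m}\,D/\theta=1+12KL_FD/a$. Each client therefore needs at most $l=O(\log(2+KL_FD/a))$ messages.

The number $Y$ of times a given client is sampled in $t$ rounds is binomial with parameters $t$ and $S/K$. Thus $\Pr(Y<l)\le2^l\,\E2^{-Y}\le2^le^{-tS/(2K)}$. By a union bound, the expected length of the poll is at most
\[
\sum_{t\ge0}\min\{1,K2^le^{-tS/(2K)}\}=O\Big(\frac KS(l+\log2K)\Big).\qedhere
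\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
The first claim follows from $\|\hat y-\Phi\bar w\|_\infty\le\theta$. Every optimal $v^*$ thus agrees with $v$ outside $J$. By \eqref{eq:phi},
\[
\|\nabla\tF_k(w_k;v^*)-\nabla\tF_k(w_k;v)\|^2=\|\lambda\Phi^\top(v^*-v)\|^2\le8a^2|J|.
\]
Now apply $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:server}]
Put $u=\lambda\Phi^\top(v'-v)$ and $g_k=\nabla\tF_k(w_k;v)$. We have $w_k'=w_k+u/L_F$ and $\tF_k(w_k';v')=\tF_k(w_k';v)-\langle u,w_k'\rangle$. Smoothness gives
\[
\tF_k(w_k';v')\le\tF_k(w_k;v)+\frac{\langle g_k,u\rangle}{L_F}+\frac{\|u\|^2}{2L_F}-\langle u,w_k\rangle-\frac{\|u\|^2}{L_F}.
\]
Averaging over $k$, with $\bar g=\sum_kp_kg_k$, yields
\[
\Psi(w';v')-\Psi(w;v)\le-\langle u,\bar w\rangle+\frac{\langle\bar g,u\rangle}{L_F}-\frac{\|u\|^2}{2L_F}.
\]
For $j\in J$, the variables $v_j'-v_j$ are independent, with mean $-v_j$ and variance $1$. By \eqref{eq:phi}, $\E\|u\|^2=\|\E u\|^2+a^2|J|$. Also $v_j(\Phi\bar w)_j\le3\theta$ on $J$, so
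\[
-\langle\E u,\bar w\rangle=\lambda\sum_{j\in J}v_j(\Phi\bar w)_j\le3\lambda\theta|J|=\frac{a^2|J|}{4L_F}.
\]
Finally, $\langle\bar g,\E u\rangle-\frac12\|\E u\|^2\le\frac12\|\bar g\|^2\le\frac12\G(w,v)$. Combining these three facts proves the lemma.
\end{proof}

\section{Main Convergence Proof (Theorem~\ref{thm:main})}\label{app:main}
For the analysis, toss the stopping coins but let the iteration continue forever. Let $\tau$ be the first iteration at which the algorithm would stop. Write $\E_i$ for expectation given everything before iteration $i$, and put $\Psi_i=\Psi(w^i;v^i)$. Since $v^0$ is optimal for $w^0$, we have $\Psi_0-F^*\le\Delta$.

\paragraph{(1) Bounding One Iteration.}
Let $\eta\le1/L_F$ and $q\le\eta L_F/4$. Then $q\le1/4$, and
\[
(1-q)\frac\eta2-\frac q{2L_F}\ge\frac{3\eta}8-\frac\eta8=\frac\eta4.
\]
Lemmas~\ref{lem:local} and~\ref{lem:server} therefore give
\begin{equation}\label{eq:drift}
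\E_i\Psi_{i+1}\le\Psi_i-\frac\eta4\G_i-\frac{qa^2}{4L_F}|J_i|+\frac{\eta^2L_F\sigma^2}2.
\end{equation}
Summing over $i<I$ proves \eqref{eq:avg}. By Lemma~\ref{lem:cert}, $\G^\star(w^i)\le64(\G_i+a^2|J_i|/4)$. This proves (a).

\paragraph{(2) Bounding the Stopping Time.}
Take the parameters of (b). Then $\kappa\ge\varepsilon^2/(128L_F)$, so $q\le\eta L_F/4$. Moreover $\eta^2L_F\sigma^2\le q\kappa$.

For a nonnegative process $X$, put $\Sigma_I[X]=\E\sum_{i<I}1_{\{i\le\tau\}}X_i$ and $\Sigma[X]=\lim_{I\to\infty}\Sigma_I[X]$. The event $\{i\le\tau\}$ is determined before iteration $i$. Multiplying \eqref{eq:drift} by its indicator and telescoping gives
\begin{equation}\label{eq:stopped}
\frac\eta4\Sigma_I[\G]+\frac{qa^2}{4L_F}\Sigma_I[|J|]\le\Delta+\frac{q\kappa}2\Sigma_I[1].
\end{equation}
Let $\chi_i$ be the indicator of $|J_i|<s$. Then $q\pi\Sigma_I[\chi]=\Pr(\tau<I)\le1$, so $q\kappa\Sigma_I[\chi]\le\Delta$. Since $a^2|J_i|/(4L_F)\ge\kappa(1-\chi_i)$, the left side of \eqref{eq:stopped} is at least $q\kappa\Sigma_I[1]-\Delta$. Hence $q\kappa\Sigma_I[1]\le4\Delta$. Substituting back and letting $I\to\infty$, we obtain
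\begin{equation}\label{eq:sums}
\Sigma[1]\le\frac{4\Delta}{q\kappa}=\frac{2048\Delta}{\eta\varepsilon^2},\qquad
\Sigma[\G]\le\frac{12\Delta}\eta,\qquad
q\Sigma[|J|]\le\frac{12L_F\Delta}{a^2}.
\end{equation}
The first bound shows that $\tau<\infty$ almost surely and gives the number of local steps. The expected number of polls is $q\Sigma[1]\le4\Delta/\kappa\le512N$.

\paragraph{(3) Bounding the Output Error.}
By \eqref{eq:sums}, $\E\G_\tau=q\pi\Sigma[\chi\G]\le12q\kappa/\eta\le\varepsilon^2/4$. At the output, $|J_\tau|\le s-1\le\varepsilon^2/(32a^2)$. Lemma~\ref{lem:cert} now gives $\E\G^\star(w^\tau)\le\varepsilon^2$. If $\varepsilon\le a$, then $s=1$ and $J_\tau$ is empty, so the same lemma gives the margin in every coordinate.

\paragraph{(4) Counting the Rounds.}
Let $\Lambda$ be the expected sum, over all polls up to $\tau$, of the displacements $D$ in Lemma~\ref{lem:poll}. A local step has expected weighted length at most $\eta(\sqrt{\G_i}+\sigma)$. Line~11 moves each model by at most $2a|J_i|/L_F$. Using $\sqrt{\G_i}\le\varepsilon+\G_i/\varepsilon$ and \eqref{eq:sums},
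\begin{equation}\label{eq:path}
\Lambda\le\eta\Sigma[\sqrt\G+\sigma]+\frac{24\Delta}a=O\Big(\frac\Delta\varepsilon+\frac{\sigma\Delta}{\varepsilon^2}+\frac\Delta a\Big).
\end{equation}
By concavity, $\log(2+x)\le\log(2+X)+x/(2+X)$ for $x,X\ge0$. Apply this to each poll, with $x=L_FD/a$ and $X=L_F\Lambda/a$. The terms $x/(2+X)$ have expected sum at most $1$. By Lemma~\ref{lem:poll}, the expected number of rounds is
\begin{equation}\label{eq:rounds}
O\Big(\frac KSN\log\big(2K+KL_F\Lambda/a\big)\Big).
\end{equation}
Together with \eqref{eq:path}, this proves (b).

\paragraph{(5) Removing the Accuracy from the Logarithm.}
Suppose Assumption~\ref{a4} holds, and put $V_i=\sum_kp_k\|w_k^i\|$. By Lemma~\ref{lem:local},
\[
\E_iV_{i+1}\le V_i-(1-q)\eta\mu(V_i-W_0)+\frac{2aq}{L_F}|J_i|.
\]
Telescoping as in step (2) gives $(1-q)\eta\mu(\Sigma[V]-W_0\Sigma[1])\le W_0+24\Delta/a$. Since $q/((1-q)\eta)\le L_F/3$,
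\[
q\Sigma[V]\le512NW_0+\frac{L_F}{3\mu}\Big(W_0+\frac{24\Delta}a\Big).
\]
The triangle inequality gives $\Lambda\le W_0+2q\Sigma[V]$. Also $N\le1+L_F\Delta/a^2$ and $L_F/\mu\le L_FW_0/a$. Hence $L_F\Lambda/a$ is bounded by a fixed polynomial in $L_F\Delta/a^2$ and $L_FW_0/a$. Substituting in \eqref{eq:rounds} proves (c). \qed

\section{Lower Bound Proof (Theorem~\ref{thm:lower})}\label{app:lower}
We reduce from a two-player game on the complete binary tree of depth $H$. Each internal node has a \emph{pointer} to one of its children. Players 1 and 2 own alternate levels, and each sees only its own pointers. Following the pointers from the root leads to the \emph{target} leaf.

\subsection{Round Elimination}
The next lemma is the standard round elimination argument \cite{mnsw,sen}, applied to this game.

\begin{lemma}\label{lem:elim}
Let the pointers be independent and uniform. Suppose the players exchange $t$ messages of $m$ bits in a fixed order, and $H\ge2lt+2$ for an integer $l\ge1$. Whoever owns the root, player~1 names the target with probability at most $\frac12+t\sqrt{m/2^l}$.
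\end{lemma}

\begin{proof}
By averaging, we may assume that the protocol is deterministic. For $t=0$, the target depends on a uniform pointer that player~1 does not see, so the bound holds.

Let $t\ge1$. Write $P$ for the input of the first speaker, $Q$ for the other input, and $M$ for the first message. Let $P_0,Q_0$ be the pointers in the top $2l$ levels, and let $\omega$ be the node at depth $2l$ to which they lead. Write $P_\nu,Q_\nu$ for the pointers in the subtree of a node $\nu$ at that depth.

Given $P_0$, the node $\omega$ is uniform on a set of $2^l$ nodes and is independent of $P$. The $P_\nu$ are independent, so for each value of $P_0$ their mutual informations with $M$ sum to at most $m$ bits. Therefore $I(M;P_\omega\mid P_0,Q_0)\le m/2^l$. By the inequalities of Pinsker and Jensen, the law of $P_\omega$ given $(P_0,Q_0,M)$ has expected total variation distance at most $\sqrt{m/2^l}$ from uniform.

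Now take a uniform instance of depth $H-2l$. The players publicly sample $(P_0,Q_0,M)$ and place their instance at $\omega$. The first speaker privately samples the rest of $P$ given $(P_0,M,P_\omega)$, arbitrarily if this event has probability zero. The other player samples the rest of $Q$ uniformly. They then run the remaining $t-1$ messages.

In the original experiment, conditionally on $(P_0,Q_0,M)$, the rest of $Q$ is uniform and independent of $P$. The two experiments thus differ by at most $\sqrt{m/2^l}$ in total variation. Induction on $t$ completes the proof.
\end{proof}

\subsection{Encoding the Game by Convex Functions}
We use Schulman's theorem on tree codes \cite{schulman} in the following form. There is an absolute constant $B$ such that, for every $H$, the edges of the tree can be labelled by $[B]=\{1,\dots,B\}$ with this property: if two nodes of equal depth have their lowest common ancestor $l$ levels above them, then their label sequences differ in at least $l/2$ positions.

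\begin{lemma}\label{lem:gadget}
Let $\rho=1/4000$. There is an injective encoding of the nodes by vectors in $\{\pm1\}^{BH}$, independent of the pointers, that sends the root to $\one$. There are also convex functions $\psi_1,\psi_2:\mathbb R^{BH}\to\mathbb R$, with $\psi_k$ determined by the pointers of player $k$, such that:
\begin{enumerate}
\item[(i)] On the open ball of radius $\rho$ around each sign vector $v$, the function $\psi_k$ is affine. Denote its gradient there by $g_k(v)$.
\item[(ii)] Unless $v$ encodes the target, some $j$ satisfies $v_j(g_1(v)+g_2(v))_j\le-1/4$.
\item[(iii)] We have $\psi_k(\one)=0$, and $\psi_1+\psi_2\le2H$ on sign vectors. The vectors $g_k(\one)$ depend only on the pointer at the root.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify a sign vector with the set $x\subseteq[H]\times[B]$ of its negative coordinates. Let $\dist$ denote Hamming distance.

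\emph{Encoding.} Encode a node by the set of pairs $(i,\text{label of the $i$th edge})$ along its path from the root, and identify the node with this set. Consider two nodes whose depths differ by $e$, and whose lowest common ancestor is $l$ levels above the shallower one. Their tree distance is $2l+e$, and their Hamming distance is at least $l+e$. Tree distance is thus at most twice Hamming distance.

At a node, the \emph{up} coordinate is the one whose flip gives the parent. The two \emph{down} coordinates are those whose flips give the children. The root has no up coordinate, and leaves have no down coordinates.

Let $Z$ consist of all sets obtained from a node by flipping a subset of these coordinates. If two or more are flipped, the result $x$ is not a node. Indeed, it has two elements on one level, or an empty level followed by a nonempty one. In that case its lexicographically largest element, $\max x$, is one of the flipped down coordinates. So $x\setminus\{\max x\}\in Z$.

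\emph{Values.} Call a node \emph{$k$-consistent} if its path from the root obeys every pointer of player $k$ that it meets. Set $\varphi_k=0$ at the root. In passing to a child, add $1$ if the child is $k$-consistent, and subtract $4$ otherwise. If $x\in Z$ is not a node, put $\varphi_k(x)=\varphi_k(x\setminus\{\max x\})-1$.

On nodes, $\varphi_k$ is $8$-Lipschitz for $\dist$. Each point of $Z$ is within distance $2$ of a node whose value differs from its own by at most $2$. So two points of $Z$ at distance $e\ge1$ have values within $4+8(e+4)\le44e$. Extend $\varphi_k$ to all sets by
\[
\varphi_k(x)=\min_{z\in Z}\{\varphi_k(z)+44\dist(x,z)\}-45\dist(x,Z).
\]
This agrees with the earlier definition on $Z$ and is $89$-Lipschitz. Any flip that reduces $\dist(x,Z)$ raises it by at least $1$.

\emph{Slopes.} Put $\alpha_{k,j}(x)=-360$, with the following exceptions.
\begin{itemize}
\item If $x\notin Z$, the first coordinate whose flip reduces $\dist(x,Z)$ has slope $1$.
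\item If $x\in Z$ is not a node, the coordinate $\max x$ has slope $1$.
\item At a node that is not $k$-consistent, the up coordinate has slope $4$.
\item At a $k$-consistent node, the up coordinate has slope $-3$. If player $k$ owns the node, the down coordinate chosen by its pointer has slope $1$. If the other player owns it, both down coordinates have slope $0$.
\end{itemize}
We claim that for every $x$ and every set $Y$ of coordinates,
\begin{equation}\label{eq:interp}
\varphi_k(x\triangle Y)-\varphi_k(x)\ge\sum_{j\in Y}\alpha_{k,j}(x).
\end{equation}
There are at most three exceptional coordinates, and their positive slopes total at most $4$. If $Y$ contains $e\ge1$ other coordinates, the left side is at least $-89(e+3)$. The right side is at most $4-360e$, which is no larger.

Now let $Y$ be nonempty and contain only exceptional coordinates. In the first three cases of the list, \eqref{eq:interp} follows directly from the definition of $\varphi_k$. In the last case, let $Y$ contain $e$ down coordinates. They all lead to $k$-consistent children. The left side is $2-e$ if $Y$ omits the up coordinate, and $-1-e$ if it contains it. If player $k$ owns the node, then $e\le1$, and the right sides are $e$ and $e-3$, respectively. Otherwise $e\le2$, and they are $0$ and $-3$. This proves \eqref{eq:interp}.

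Every $x$ other than the target has a coordinate $j$ with
\begin{equation}\label{eq:improve}
\alpha_{1,j}(x)+\alpha_{2,j}(x)\ge1.
\end{equation}
If $x$ is not a node, use the exceptional coordinate, which is the same for both players. If $x$ is a node that is inconsistent for some player, use the up coordinate, where the sum is at least $4-3$. Otherwise $x$ is an internal node on the path to the target, and we use the coordinate of its pointer. By \eqref{eq:interp} and \eqref{eq:improve}, $\varphi_1+\varphi_2$ is largest at the target, where it equals $2H$.

\emph{Convex extension.} Define
\[
g_k(v)_j=-\frac{v_j}2\Big(\alpha_{k,j}(v)-\frac14\Big),\qquad
\psi_k(u)=\max_{v\in\{\pm1\}^{BH}}\{\varphi_k(v)+\langle g_k(v),u-v\rangle\}.
\]
Let $v$ and $v'$ differ in $e\ge1$ coordinates. By \eqref{eq:interp}, the affine piece indexed by $v'$ is at most $\varphi_k(v)-e/4$ at $u=v$. The vector $g_k(v)$ differs from $180.125\,v$ in at most three entries, each by at most $182$. Hence
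\[
\|g_k(v)-g_k(v')\|\le361\sqrt e+364\sqrt3\le1000e.
\]
So the piece indexed by $v$ is the largest whenever $\|u-v\|<\rho$. This proves (i) and shows that $\psi_k(v)=\varphi_k(v)$. Property (ii) follows from \eqref{eq:improve}. Property (iii) follows from the values of $\varphi_k$ and the slopes at the root.
\end{proof}

\subsection{The Reduction}
\paragraph{(1) Constructing the Losses.}
Number the clients so that $p_1,p_2\ge p$. Put
\[
d=\Big\lceil\frac{32\varepsilon^2}{p\rho^2a^2}\Big\rceil,\qquad
H=\Big\lfloor\frac1d\min\Big\{\frac{L\Delta}{16a^2},\frac mB\Big\}\Big\rfloor .
\]
Recall that $L\ge L_F/2$ and $ma^2=\lambda^2n$. If $C$ is large enough, then $6\le H\le m$ and $H=\Omega(N_*)$. Fix the pointer at the root publicly, and draw the others independently and uniformly.

Choose $d$ disjoint blocks of $BH$ sketch coordinates, and write $u^{(i)}$ for the $i$th block of $u\in\mathbb R^m$. Take $\psi_1,\psi_2$ from Lemma~\ref{lem:gadget}, and set $\psi_k=0$ for $k\ge3$. Let $\zeta^0$ equal $\one+8(g_1(\one)+g_2(\one))$ on every block and $1$ on the remaining coordinates. Define
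\[
\Theta_k(u)=\frac12\|u\|^2+\langle o_k,u\rangle+\frac8{p_k}\sum_{i=1}^d\psi_k(u^{(i)}),
\]
where $o_k$ is chosen so that $\nabla\Theta_k(\one)=\zeta^0$. Then $\sum_kp_ko_k=0$. By (iii), the vectors $\zeta^0$ and $o_k$ are public.

The function $\Theta_k$ is $1$-strongly convex, so its convex conjugate $\Theta_k^*$ is convex and $1$-smooth. Set
\[
f_k(x)=\frac{a^2}L\Theta_k^*\Big(\frac LaUx\Big)-\Big(\lambda h_\gamma(\Phi x)+\frac\mu2\|x\|^2\Big),\qquad
\wi=\frac aLU^\top\zeta^0 .
\]
Since $L_F-L\le L$, the function $f_k$ is a difference of two convex $L$-smooth functions. Its first-order Taylor remainder between $x$ and $y$ is therefore at most $\frac L2\|x-y\|^2$ in absolute value, which is equivalent to $L$-smoothness.

Write $\zeta_k=(L/a)Uw_k$ and $u_k=\nabla\Theta_k^*(\zeta_k)$. Then $\zeta_k\in\partial\Theta_k(u_k)$, and
\[
\tF_k(w_k;v)=\frac{a^2}L\big(\Theta_k^*(\zeta_k)-\langle v,\zeta_k\rangle\big),\qquad
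\G(w,v)=a^2\sum_kp_k\|u_k-v\|^2.
\]
Fenchel's inequality gives $\tF_k(w_k;v)\ge-(a^2/L)\Theta_k(v)$, with equality at $(\wi,\one)$. By (iii),
\[
\Psi(w;v)\ge-\frac{a^2}L\Big(\frac m2+16dH\Big),\qquad \Psi(w^0;\one)=-\frac{a^2m}{2L}.
\]
So Assumption~\ref{a2} holds, and the initial gap is at most $16dHa^2/L\le\Delta$.

\paragraph{(2) Decoding the Target.}
Suppose $\G^\star(w)\le8\varepsilon^2$, and let $v$ be optimal for $w$. Call block $i$ \emph{good} if $\sum_kp_k\|u_k^{(i)}-v^{(i)}\|^2<p\rho^2$. These sums total at most $8\varepsilon^2/a^2\le dp\rho^2/4$. At least three quarters of the blocks are therefore good.

On a good block, $u_1$, $u_2$ and $\bar u=\sum_kp_ku_k$ are all at distance less than $\rho$ from $v$. By (i),
\[
\sum_kp_k\zeta_k^{(i)}=\bar u^{(i)}+8\big(g_1(v^{(i)})+g_2(v^{(i)})\big).
\]
Suppose $v^{(i)}$ does not encode the target. Then (ii) gives a coordinate $j$ with $v_j(\sum_kp_k\zeta_k)_j\le1+\rho-2<0$. This contradicts the optimality of $v$, because $\sum_kp_k\zeta_k$ is a positive multiple of $\Phi\bar w$.

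Thus $\sign(u_1^{(i)})=v^{(i)}$ encodes the target on every good block. Client~1 can compute $u_1$ from its own output, and it recovers the target by a majority over the blocks.

\paragraph{(3) Simulating the Protocol.}
Suppose the protocol uses at most $T$ rounds in expectation on each of these instances. The two players act as clients 1 and 2. Both can simulate the server and the other clients, whose losses are public. They need to communicate only in rounds that sample client 1 or 2, and two $m$-bit messages suffice for such a round.

The decision to hold a round precedes its sample, so the expected number of these rounds is at most $2ST/K$. Abort if there are more than $16ST/K$ of them. By Markov's inequality, this happens with probability at most $1/8$. Likewise $\Pr(\G^\star(w)>8\varepsilon^2)\le1/8$. So player~1 finds the target with probability at least $3/4$, using $t=2\lfloor16ST/K\rfloor$ messages.

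Take $l=\lceil\log_2(25mH^2)\rceil=O(\log m)$, and apply Lemma~\ref{lem:elim} to the subtree of depth $H-1$ chosen by the root. If $t\le(H-3)/(2l)$, the success probability is at most $\frac12+\frac15<\frac34$. Therefore $32ST/K>(H-3)/(2l)$, which proves the theorem. \qed

\section{Majority Vote Proof (Theorem~\ref{thm:floor})}\label{app:floor}
\subsection{Upper Bounds}
Let $g=\nabla\tF_k(x;v)$ and $\delta=1-\eta L_F/2\ge1/2$. By \eqref{eq:phi}, $\|\nabla\tF_k(x;0)-g\|\le b$. Smoothness of $\tF_k(\cdot;0)$ gives
\begin{align*}
\E\tF_k(x^+;0)-\tF_k(x;0)&\le-\eta\delta\|g\|^2+\eta b\|g\|+\frac{\eta^2L_F\sigma^2}2\\
&\le-\frac{\eta\delta}2\|g\|^2+\frac{\eta b^2}{2\delta}+\frac{\eta^2L_F\sigma^2}2.
\end{align*}
The quantity $\Psi(w;0)=\frac12(\Psi(w;\one)+\Psi(w;-\one))$ is at least $F^*$, and server updates do not change it. Summing over the clients with weights $p_k$ and over all $RT$ steps gives $\bar\G_T\le2A_T+b^2/\delta^2\le2A_T+4b^2$.

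Under Assumption~\ref{a4}, Lemma~\ref{lem:local} gives $\E\|w_k^t\|\le W_0$ for all $t$. A server update changes $\Psi$ by $\lambda\langle v^t-v^{t+1},\Phi\bar w^{t+1}\rangle\le2b\|\bar w^{t+1}\|$, which has mean at most $2bW_0$. Add this once per round to the descent inequality of Lemma~\ref{lem:local}. Telescoping gives $\bar\G_T\le A_T+2bW_0/c_1$.

\subsection{Lower Bound}
We split the sketch coordinates into $m/2$ pairs. On each pair, the clients' stationary points for the consensus $(v_1,v_2)$ will vote for $(v_2,-v_1)$.

\paragraph{(1) Constructing the Losses.}
Put $\Gamma=10^5$, $C=36\Gamma$ and $\nu=2\Gamma\mu b/G$, so that $\nu\le\mu/18$. Use the coordinates $\zeta=(\nu/a)Ux$. Then $\gamma\Phi x=\beta\zeta$, where $\beta=\lambda\gamma n/(m\nu)$. Let $t_0=\tanh(210\beta)$, and set
\begin{gather*}
M_1=\begin{pmatrix}1&4\\4&17\end{pmatrix},\qquad
M_2=\begin{pmatrix}17&-4\\-4&1\end{pmatrix},\qquad M_3=I_2,\\
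o_1=(4t_0,210),\qquad o_2=(210,-4t_0),\qquad o_3=(-210,-210).
\end{gather*}
The eigenvalues of these matrices lie in $[1/18,18]$. On $\mathbb R^2$, consider
\[
\tfrac12\zeta^\top\big(M_k^{-1}-(\mu/\nu)I_2\big)\zeta-\langle M_k^{-1}o_k,\zeta\rangle .
\]
Its Hessian has eigenvalues in $[-\mu/\nu,0]$. In an orthonormal eigenbasis, replace each term $y^2/2$ by the Huber function that vanishes at $0$ and whose derivative is $y$ clipped to $[-\Gamma,\Gamma]$. Call the result $Q_k$. It agrees with the quadratic on the ball $\|\zeta\|\le\Gamma$.

Let $f_k(x)=(a^2/\nu)\sum_iQ_k(\zeta^{(i)})$, where the sum runs over the pairs. This function is $\mu$-smooth. Since $\|M_k^{-1}o_k\|\le5400$,
\[
\|\nabla f_k\|\le a\sqrt{m/2}\,\big(\sqrt2\,\Gamma\mu/\nu+5400\big)\le2\Gamma b\mu/\nu=G.
\]
Lipschitz losses and $\mu>0$ make $\Psi$ bounded below. So all four assumptions hold with exact gradients.

\paragraph{(2) Confining the Iterates.}
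The iterates start at zero and stay in the row space of $U$. While every pair has norm at most $\Gamma$, we have $\nabla\tF_k(x;v)=aU^\top d_k(\zeta)$, where on each pair
\[
d_k(\zeta)=M_k^{-1}(\zeta-o_k)+\tanh(\beta\zeta)-v .
\]
A local step is then $\zeta\mapsto\zeta-\eta\nu d_k(\zeta)$. The Jacobian of $d_k$ is symmetric, with eigenvalues in $[1/18,18+\beta]$. Also $\eta\nu(18+\beta)\le\eta L_F\le1$. So this map contracts each pair by the factor $1-\eta\nu/18$.

On a pair, $\|d_k(0)\|\le5402\le\Gamma/18$. The ball of radius $\Gamma$ is therefore invariant for every $v\in[-1,1]^2$, and the formula for the gradient holds throughout the run.

\paragraph{(3) Showing that the Vote Rotates.}
Fix a pair and $v\in\{\pm1\}^2$. The unique zero $\zeta^*_k$ of $d_k$ satisfies
\[
\zeta_k^*=o_k+M_k\big(v-\tanh(\beta\zeta_k^*)\big).
\]
For client 1, this gives $|\zeta^*_{1,2}-210|\le42$. For $y>0$, the derivative of $\tanh(\beta y)$ is at most $1/y$. Hence $|\tanh(\beta\zeta^*_{1,2})-t_0|\le42/168=1/4$. Since
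\[
\zeta^*_{1,1}=4v_2+\big(v_1-\tanh(\beta\zeta^*_{1,1})\big)+4\big(t_0-\tanh(\beta\zeta^*_{1,2})\big),
\]
we get $v_2\zeta^*_{1,1}\ge4-2-1=1$. The same computation for client 2 gives $\zeta^*_{2,1}\ge168$ and $-v_1\zeta^*_{2,2}\ge1$. Both entries of $\zeta_3^*$ are at most $-208$.

All six entries thus have absolute value at least $1$. The three sign patterns are $(v_2,+1)$, $(+1,-v_1)$ and $(-1,-1)$. Their majority is $(v_2,-v_1)$, which never equals $v$.

At the start of any round $t\ge1$, the vector $v^t$ is the majority of the clients' current signs. So on every pair, some client has an entry whose sign differs from that of its zero $\zeta^*_k$ for $v^t$. That entry is at distance at least $1$ from the corresponding entry of $\zeta_k^*$. Let $D_k$ be the distance in $\mathbb R^m$ from client $k$'s current point to the zero of $d_k$. We have shown that $\sum_kD_k^2\ge m/2$.

\paragraph{(4) Bounding the Gradients from Below.}
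While client $k$ is at distance at least $D_k/2$ from this zero, strong monotonicity gives $\|d_k\|\ge D_k/36$. If this holds at all $R$ steps of the round, the sum of $\|d_k\|^2$ over the round is at least $RD_k^2/36^2$. Otherwise, the steps taken until the client first comes closer have total length at least $D_k/2$. These steps contribute at least $(D_k/36)\cdot D_k/(2\eta\nu)$ to the sum.

Combining the two cases and averaging over the three clients, the average of $\G$ over the round is at least
\[
\frac{a^2}3\sum_k\frac{D_k^2}{36^2}\min\Big\{1,\frac{18}{\eta\nu R}\Big\}
\ge\frac1{6\cdot36^2}\min\Big\{b^2,\frac{9\,bG}{\Gamma\mu\eta R}\Big\}.
\]
This holds in $T-1\ge T/2$ of the rounds, which proves (b). \qed

\end{document}
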